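# Expander Attention for Graph Transformers and a Sharp Depth Threshold for Identifying Irregular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

De Schouwer, Sáez de Ocáriz Borde and Dong prove that GraphGPS, with permutation-equivariant attention and no positional encodings, is no more expressive than the 1-WL test. They list Exphormer among the models covered. Exphormer attends along a random $d$-regular expander, so its attention is equivariant only in distribution. We determine how much of the bound survives. It holds on regular graphs and fails completely on all others. For fixed $d\ge3$, with probability tending to one, a single sampled expander lets an Exphormer with $(1+o(1))\log_{d-1}N$ layers, unrestricted width and no encodings compute any given isomorphism invariant exactly, on all irregular $N$-node graphs with features from finite alphabets. This depth is optimal, including the leading constant. The main step is a theorem on random regular graphs of fixed degree at least three: with high probability, colour refinement turns every non-constant colouring into a discrete one within $(1+o(1))\log_{d-1}N$ rounds.

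## 1 Introduction

Many scalable graph transformers combine message passing with a cheap form of global attention. In the GraphGPS framework (Rampášek et al., 2022), the options include k-MIP attention (De Schouwer et al., 2026) and the sparse random pattern of Exphormer (Shirzad et al., 2023).

Theorem 1 of De Schouwer et al. bounds the distinguishing power of GraphGPS by the SEG-WL test, which reduces to 1-WL in the absence of encodings. They conclude that any further power of these models, Exphormer included, is due to the encodings. Their proof assumes that attention commutes with node permutations (Assumption A3). A sampled expander does not have this property. One might still expect the bound to extend to it: the expander is independent of the input, its law is permutation invariant, and 1-WL cannot tell any two of its nodes apart.

We show that the bound extends only to regular inputs. Our contributions, for fixed expander degree $d\ge3$ and no encodings, are as follows.

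- We construct an Exphormer of depth $(1+o(1))\log_{d-1}N$ and unrestricted width that identifies all irregular $N$-node graphs over given finite feature alphabets. Almost every expander works for all these inputs at once (Theorem 1).
- We prove that neither the class of inputs nor the leading term of the depth can be improved (Theorem 2).
- We prove that, on almost every $d$-regular graph, every non-constant colouring is refined to a discrete one in an asymptotically optimal number of rounds (Theorem 3).

## 2 Related work

### 2.1 Expressive power of graph transformers

Zhu et al. (2023) introduced the SEG-WL test. Ahvonen et al. (2025) give logical characterizations of GPS networks, and Jahin et al. (2026) prove a 1-WL bound for further global-attention encoders. These results concern equivariant attention. The universality theorem of Shirzad et al. (2023) for Exphormer uses positional encodings.

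Randomness is known to overcome 1-WL when it marks nodes directly, through random features (Abboud et al., 2021) or independent edge perturbations (Anastos et al., 2025). A regular attention pattern marks no node. It can only amplify an asymmetry that is already in the input.

### 2.2 Colour refinement on random regular graphs

Bollobás (1982) showed that distance sequences distinguish the nodes of a random regular graph, and Kučera (1987) gave a canonical labelling algorithm for such graphs. The closest result is due to Isaev et al. (2026). They prove that every non-trivial colouring refines to a discrete one with high probability when $d\to\infty$ and $N-d\to\infty$. Theorem 3 treats every fixed $d\ge3$, the regime of sparse attention, and determines the worst-case number of rounds to leading order.

Our Lemma 2 adapts the star–edge entropy inequality of Backhausz and Szegedy (2018) to unordered neighbourhoods and unboundedly many colours. Lemma 5 borrows from Bollobás the idea of collecting anticoncentration over successive levels of a search.

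## 3 Method

**Inputs.** An input is an undirected simple graph $G$ on $[N]$, with node and edge features from finite alphabets. We call $G$ *regular* if all nodes have the same feature and the same multiset of incident edge features, that is, if one round of 1-WL gives a single colour. Otherwise $G$ is *irregular*. For featureless graphs these terms have their usual meaning.

**Attention pattern.** Fix $d\ge3$, put $b=d-1$, and let $dN$ be even. The pattern $\Gamma$ is drawn from the configuration model: each node has $d$ half-edges, and all half-edges are matched uniformly at random. Neighbours are counted with multiplicity, and a loop counts twice. "With high probability" (whp) refers to $N\to\infty$.

Statements that hold whp transfer to uniformly random simple $d$-regular graphs, because $\Gamma$ is simple with probability bounded away from zero. For even $d\ge4$ they also transfer to Exphormer's construction from $d/2$ independent uniform permutations, which has the same whp properties as the configuration model (Greenhill et al., 2002).

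**Layers.** A layer has a message-passing branch on $G$, an attention branch, residual connections and a node-wise two-layer ReLU MLP. Following De Schouwer et al., we omit normalization and dropout and make the standard locality assumptions. Message passing updates a node from its own state and the multiset of its (neighbour state, edge state) pairs. It updates an edge from its own state and those of its ends.

In each head, node $v$ takes a softmax over its edges in $G$, its half-edges in $\Gamma$, and its edges to virtual nodes. An edge from $u$ with embedding $e$ has score
$$\langle W_Qx_v,\ (W_Ee)\odot(W_Kx_u)\rangle .$$
All edges of $\Gamma$ share one learned embedding, as do all edges at a given virtual node. A virtual node attends over the $N$ real nodes and adds the result to its state. No node sees its index or an ordering of its half-edges. Throughout, *Exphormer* means this model without positional or structural encodings.

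## 4 Expressive power

### 4.1 Universality on irregular graphs

A vector-valued function $F(G,v)$ is *invariant* if it depends only on the isomorphism type of the rooted graph $(G,v)$.

**Theorem 1.** *Fix $d\ge3$ and $\varepsilon>0$. There are sets $\mathcal H_N$ of patterns with $\Pr(\Gamma\in\mathcal H_N)\to1$ such that the following holds for large $N$. For every invariant $F$ on $N$-node inputs, there is an Exphormer with at most $(1+\varepsilon)\log_{d-1}N$ layers, one head and one virtual node whose output at $v$ is exactly $F(G,v)$, for every irregular $G$, every node $v$ and every $\Gamma\in\mathcal H_N$.*

The proof is in Appendix A. The model uses sum aggregation and has unrestricted width.

**Comparison to the SEG-WL bound.** Let $F$ encode the isomorphism class of $G$. The model then separates two irregular graphs exactly when they are non-isomorphic. In particular, the separation is not an artefact of node numbering. The proof of De Schouwer et al. is unaffected for attention that satisfies A3, but its conclusion is false for Exphormer.

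**Comparison to k-MIP and full attention.** Without encodings, full attention and k-MIP attention with equivariant tie-breaking obey the 1-WL bound at every depth. Exphormer therefore separates graphs that neither can, although it attends along only $O(N)$ edges beyond those of $G$.

### 4.2 Optimality

**Theorem 2.** *Fix $d\ge3$.*

*(a) On a regular input, every Exphormer gives all nodes the same output, for every $d$-regular pattern. For a given model, this output depends only on $N$ and the common one-round 1-WL colour.*

*(b) On six fixed nodes, let $G_1$ consist of two triangles and $G_2$ of a hexagon. In both graphs the other $N-6\ge1$ nodes are isolated, and features are constant. With probability $1-O((d-1)^L/N)$ over $\Gamma$, every Exphormer with at most $L$ layers has identical outputs on $G_1$ and $G_2$.*

The proof is in Appendix B. Both parts allow any width and any number of heads and virtual nodes. Since $G_1$ and $G_2$ are irregular, the threshold depth for identifying all irregular graphs is $(1+o(1))\log_{d-1}N$.

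### 4.3 The origin of the additional power

For a partition $P$ of $[N]$, let $P'$ be the result of one round of colour refinement on $\Gamma$. Two nodes share a class of $P'$ if they share a class of $P$ and have equally many half-edges leading into each class of $P$. Write $P_{t+1}=P_t'$. A partition is *discrete* if all its classes are singletons.

**Theorem 3.** *Fix $d\ge3$ and $\varepsilon>0$. Whp, for every partition $P_0$ with at least two classes, $P_t$ is discrete at $t=\lfloor(1+\varepsilon)\log_{d-1}N\rfloor$.*

The proof is in Appendix C. The partition may be chosen after seeing $\Gamma$, which is why one pattern serves all inputs. The leading constant is optimal: if a single node is marked, all nodes at distance greater than $t$ from it still share a class after $t$ rounds.

## 5 Conclusion

For expander attention of fixed degree $d\ge3$, the 1-WL bound on GraphGPS survives only on regular graphs. Any irregularity is whp amplified into unique node identifiers, and depth $(1+o(1))\log_{d-1}N$ is necessary and sufficient to identify all irregular inputs.

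**Limitations.** Theorem 1 uses lookup tables, so it gives no useful bound on width and no guarantee about training. We do not quantify the $o(1)$ term. Theorem 2(a) needs the pattern to be exactly regular, and does not cover an implementation that deletes loops from it.

## A Proof of Theorem 1

Let $T=\lfloor(1+\varepsilon/2)\log_bN\rfloor$. Let $\mathcal H_N$ consist of the patterns on which every partition with at least two classes is discrete after $T$ rounds. By Theorem 3, $\Gamma\in\mathcal H_N$ whp.

We use the standard simulation of colour refinement by injective aggregation (Xu et al., 2019). There are finitely many pairs $(G,\Gamma)$, so finitely many states occur at each layer. A two-layer ReLU network interpolates any function on a finite set. We can therefore store colours as one-hot vectors, reserve fresh coordinate blocks for each layer, and maintain a coordinate equal to 1. Sum aggregation of one-hot messages yields the multiset of (neighbour colour, edge feature) pairs in $G$.

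Using the constant coordinate, give one edge type score $\lambda$ and the other types score 0. If the favoured edges are those of $\Gamma$, the head's output at a real node tends to the average of its $d$ neighbours' one-hot vectors as $\lambda\to\infty$. The entries of that average are multiples of $1/d$, so for large $\lambda$ the output determines the multiset of neighbouring colours. The same head gives the virtual node the exact average over all nodes. Favouring virtual edges instead lets each real node recover that average, whose entries are multiples of $1/N$.

The model has four stages.

1. One layer computes the one-round 1-WL colours of $G$. If $G$ is irregular, there are at least two.
2. The next $T$ layers refine these colours on $\Gamma$. If $G$ is irregular and $\Gamma\in\mathcal H_N$, the resulting colours $\iota(v)$ are distinct. Each determines the feature of its node.
3. One layer forms the record $r(v)=\big(\iota(v),\{\!\{(\iota(u),E_{uv}):uv\in G\}\!\}\big)$, where $E_{uv}$ is the edge feature.
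4. Two layers send the set of all records to the virtual node and back.

The set of records, together with $r(v)$, determines $(G,v)$ up to isomorphism. The last MLP outputs $F(G,v)$. The weights do not depend on $\Gamma$, and the depth is $T+4\le(1+\varepsilon)\log_bN$ for large $N$. ∎

## B Proof of Theorem 2

Let $c^0(v)$ be the feature of $v$, and set
$$c^{l+1}(v)=\Big(c^l(v),\ \{\!\{(c^l(u),E_{uv}):uv\in G\}\!\},\ \{\!\{c^l(u):uv\in\Gamma\}\!\}\Big).$$
Let $C^l$ be the multiset of all colours $c^l(v)$. For a fixed model, after $l$ layers:

- the state of $v$ depends only on $c^l(v)$ and $C^l$;
- the state of each virtual node depends only on $C^l$;
- the state of an input edge depends only on its feature, the colours of its ends, and $C^l$.

These claims follow together by induction. Indeed, $c^{l+1}$ determines $c^l$, and each update in Section 3 depends only on the corresponding multisets of previous states.

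**Part (a).** By induction, all nodes of a regular input have the same colour $c^l$, which depends only on $l$, $d$ and the one-round colour. The claim follows.

**Part (b).** Let $Z$ be the six nodes, and let $j(v)$ be the distance in $\Gamma$ from $v$ to $Z$. We may assume $b^L\le N$. Reveal, in breadth-first order, all edges at nodes with $j(v)\le L/2$. There are $O(b^{L/2})$ such edges, and each leads to an already discovered node with conditional probability $O(b^{L/2}/N)$. So none does, with probability $1-O(b^L/N)$. On that event, each node of $Z$ has $d$ neighbours at distance 1. Each node at distance $1\le j\le L/2$ has one neighbour at distance $j-1$ and $b$ at distance $j+1$.

We compare colours across both inputs. By induction on $l$, all nodes with $j(v)\ge l$ have the same colour $c^l$.

Next, whenever $l+j(v)\le L$, the colour $c^l(v)$ depends only on $l$ and $j(v)$. If $j(v)\ge l$, this was just shown. Otherwise $j(v)<L/2$, so $j(v)$ determines the distances from $Z$ of the neighbours of $v$, both in $\Gamma$ and in the input. The induction hypothesis at $l-1$ applies to $v$ and to all these neighbours.

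In particular, for each $l\le L$, the nodes of $Z$ have one common colour in both inputs. Every other node is isolated in the input and has the same $\Gamma$-neighbours in both cases. A last induction shows that each node has the same colour $c^l$ in $G_1$ as in $G_2$, for $l\le L$. Hence the outputs agree. ∎

## C Proof of Theorem 3

All distances refer to $\Gamma$. Let $B_r(A)$ be the ball of radius $r$ around a set $A$, so $|B_r(v)|\le3b^r$ for a single node. Let $A^+$ consist of $A$ and the nodes outside $A$ that are joined to $A$ by exactly one edge. Let $U_t$ be the union of the non-singleton classes of $P_t$. We write $|P|$ for the number of classes of $P$, and $H(P)$ for the entropy of the class of a uniformly random node. Logarithms are natural unless a base is shown, and constants may depend on all fixed parameters.

### C.1 Preliminary lemmas

**Lemma 1.** *There are a constant $0<\delta\le d^{-2}$ and a factor $\Lambda=(\log N)^{O(1)}$ such that whp:*

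*(i) $|A^+|\ge\frac32|A|$ whenever $|A|\le\delta N$;*

*(ii) every sequence of sets with $A_{i+1}\supseteq A_i^+$ satisfies $|A_j|\ge\min\{\delta N,\ |A_0|b^j/\Lambda\}$.*

*Proof.* Any $m$ prescribed disjoint pairs of half-edges are all matched with probability
$$\prod_{i<m}(dN-1-2i)^{-1}\le(2e/dN)^m\le(2/N)^m .$$
For $m\le da/2$, the probability that some $a$ nodes span at least $m$ edges is therefore at most
$$(eN/a)^a\,2^{da}(da)^m(2/N)^m\le C_0^a(a/N)^{m-a},\qquad C_0=e\,2^d(2d)^{d/2}.$$
Put $\eta_a=\log(2C_0)/\log(N/a)$ and $m=\lfloor(1+\eta_a)a\rfloor+1$. The bound is at most $2^{-a}$, and it is $O(1/N)$ for each fixed $a$. Hence whp every set of $a<N$ nodes spans at most $(1+\eta_a)a$ edges.

Put $K_0=8\log(2C_0)$, and choose $\delta\le d^{-2}$ with $K_0/\log(1/\delta)\le1/4$. Let $1\le a=|A|\le\delta N$. Let $D$ be the set of outside nodes with at least two edges to $A$. Suppose that $x$ half-edges of $A$ lead into $A$ and $y$ lead into $D$. Then $|D|\le y/2$ and $|A\cup D|\le da$, so
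$$x/2+y\le(1+\eta)(a+y/2),\qquad \eta=\eta_{da}\le\frac{K_0}{4\log(N/a)}\le\frac1{16}.$$
Thus $x+y\le2a(1+\eta)/(1-\eta)\le2a(1+4\eta)$, and
$$|A^+|=a+da-x-y\ge ba\Big(1-\frac{K_0}{\log(N/a)}\Big).\tag{1}$$
This proves (i).

For (ii), assume $A_0\ne\emptyset$ and $|A_j|<\delta N$. By (i), $j=O(\log N)$ and $\log(N/|A_i|)\ge(j-i)\log\frac32$. Multiply (1) over $i<j$, using $1-z\ge e^{-2z}$ on $[0,1/4]$. This gives
$$|A_j|\ge|A_0|b^j\exp\Big(-O\Big(\sum_{r=1}^j1/r\Big)\Big)\ge|A_0|b^j/\Lambda.\qquad∎$$

**Lemma 2.** *There are constants $c,K>0$ such that whp every partition $P$ satisfies*
$$H(P')\ge(1+c)H(P)-K|P'|\frac{\log N}N .$$

*Proof.* Let $m=|P'|$, and number the classes of $P$ and of $P'$. Their *profile* records, for each class $\sigma$ of $P'$, its size $n_\sigma$, its parent class in $P$, and the multiset $\beta_\sigma$ of the $d$ classes of $P$ adjacent to each of its nodes. For given $m$ there are at most $N^{(d+2)m}$ profiles. A profile determines the number $e_{ij}$ of half-edges that lead from class $i$ of $P$ to class $j$. At most $dm$ of these numbers are non-zero.

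Write $\binom d\beta$ for the number of orderings of $\beta$. To realize a feasible profile, choose the classes, then a target class for each half-edge, then a compatible matching. The probability that the profile occurs is thus at most
$$\frac{N!}{\prod_\sigma n_\sigma!}\ \prod_\sigma\binom d{\beta_\sigma}^{n_\sigma}\ \frac{\prod_{i<j}e_{ij}!\ \prod_i(e_{ii}-1)!!}{(dN-1)!!}.$$
Pick a uniformly random half-edge. Let $X$ and $X'$ be the classes of its node in $P$ and $P'$, and let $Y$ be the class of $P$ to which it leads. By Stirling's formula, the expression above is at most $e^{N\Phi}N^{O(m)}$, where
$$\Phi=H(X')+\mathbb E\log\binom d{\beta_{X'}}-\frac d2H(X,Y)$$
depends only on the profile. For large $K$, the profiles with $\Phi<-Km\log N/N$ have total probability at most $\sum_{m\ge1}N^{-m}=o(1)$. Assume that none of them occurs.

Let $(Y_1,\dots,Y_d)$ be a uniformly random ordering of a multiset $\beta$. Its last entry is determined by the others, so
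$$\log\binom d\beta=H(Y_1,\dots,Y_{d-1})\le(d-1)H(Y_1).$$
If $\beta$ is non-constant, then $Y_1$ and $Y_2$ are dependent, and the inequality is strict because $d\ge3$. There are finitely many patterns of multiplicities. We may therefore replace $d-1$ by $d-1-c$, for some $0<c\le d/2-1$. Consequently
$$\mathbb E\log\binom d{\beta_{X'}}\le(d-1-c)H(Y\mid X')\le(d-1-c)H(Y\mid X).$$
Since $H(Y\mid X)\le H(Y)=H(X)$, we obtain
$$H(X')-\Phi\ge\frac d2H(X)-\Big(\frac d2-1-c\Big)H(Y\mid X)\ge(1+c)H(X).\qquad∎$$

**Lemma 3.** *Fix $\theta>0$. Whp, every partition $P$ with at most $\theta N$ nodes in classes larger than $N^\theta$ satisfies*
$$N-|P'|\le\tfrac2d\,(N-|P|)+6\theta N.$$

*Proof.* We count the matchings that admit such a partition with $|P|=m$ and $|P'|=m'$.

There are at most $2^NN^{N-m}$ choices of $P$: choose the least element of each class, then assign the other nodes.

Each class of $P'$ is adjacent to at most $d$ classes of $P$. So at most $dm'/2$ unordered pairs of distinct classes of $P$ are adjacent. The set of these pairs has at most $\sum_{q\le dm'/2}N^{2q}/q!\le e^NN^{dm'/2}$ possibilities.

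At most $d\theta N$ edges touch large classes. They can be chosen in at most $2^{dN}(dN)^{d\theta N}$ ways.

Choose the remaining edges one at a time. A small class has at most $dN^\theta$ half-edges, and hence at most that many adjacent classes. So the first unmatched half-edge has at most $(dN^\theta+1)dN^\theta\le N^{3\theta}$ possible partners. There are at most $dN/2$ such choices.

Dividing by $(dN-1)!!\ge N^{dN/2}e^{-O(N)}$ bounds the probability by
$$e^{O(N)}\,N^{\,N-m-\frac d2(N-m')+\frac52d\theta N}.$$
If $m$ and $m'$ violate the claim, this is at most $e^{O(N)}N^{-d\theta N/2}$. Sum over $m$ and $m'$. ∎

### C.2 Separating most nodes

**Lemma 4.** *Whp, whenever $P_0$ has a class $S$ of size $s\le N/2$, we have $|U_t|<\delta N$ for some $t\le\log_b(N/s)+O(\log\log N)$.*

*Proof.* Assume the conclusions of Lemmas 1–3, with $\theta=\delta/40$.

**Constant entropy.** The ball $B_i(S)$ is a union of classes of $P_i$. By Lemma 1, it first has at least $\delta N$ nodes at some $i\le\log_b(N/s)+O(\log\log N)$. It then has at most $\max\{s,(d+1)\delta N\}\le N/2$ nodes. So $H(P_i)\ge h_0$ for a constant $h_0>0$.

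**Many small classes.** Put $c_1=ch_0/(2K)$. By Lemma 2, each further round multiplies the entropy by at least $1+c/2$, unless it produces more than $c_1N/\log N$ classes. The entropy is at most $\log N$, so the latter happens within $O(\log\log N)$ rounds. At least half of these classes have size $O(\log N)$. Their union $Z$ has $\Omega(N/\log N)$ nodes.

**Spreading.** If a set $A$ is a union of classes of $P$ of size at most $m$, then $B_1(A)$ is a union of classes of $P'$ of size at most $dm$. Indeed, each class of $P'$ in $B_1(A)\setminus A$ lies in the neighbourhood of a single class in $A$. By Lemma 1, $|B_r(Z)|\ge\delta N$ for some $r=O(\log\log N)$.

There is also a constant $\gamma>0$ such that $|B_1(A)|\ge|A|+\gamma N$ whenever $\theta N\le|A|\le(1-\theta)N$. To see this, take $P=\{A,[N]\setminus A\}$, so that $|P'|\le2(d+1)$. Lemma 2 bounds $H(P')-H(P)$ below by a positive constant. This difference is at most the entropy of the number of crossing half-edges at a random node. If $|B_1(A)\setminus A|<\gamma N$, that number lies in $\{0,\dots,d\}$ and is non-zero with probability at most $(d+1)\gamma$. For small $\gamma$ this is a contradiction.

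Thus $O(1)$ more rounds put all but $\theta N$ nodes in classes of size $(\log N)^{O(1)}\le N^\theta$. This property persists under refinement.

**Singletons.** Apply Lemma 3 a constant number of times. Since $2/d\le2/3$, we reach $N-|P_t|\le19\theta N$. Hence $|U_t|\le2(N-|P_t|)<\delta N$. ∎

### C.3 Starting from a small class

Lemma 4 alone would give Theorem 3 with leading constant 2. To obtain the constant 1, we show that a small initial class leaves correspondingly few nodes unseparated.

**Lemma 5.** *Fix $0<\alpha<1/5$ and put $Q=N^\alpha$. Whp, whenever $P_0$ has a class $S$ of size $s\le N/Q^5$, we have $|U_t|<sQ^4$ for some $t\le\log_b(NQ^2/s)+O(\log\log N)$.*

*Proof.* Put
$$\ell=\Big\lfloor\log_b\frac N{sQ}\Big\rfloor,\qquad M=\Big\lceil\frac N{sQ^2}\Big\rceil,\qquad\kappa=\lceil12/\alpha\rceil .$$

**An exploration.** Fix $S$ and a sequence of $s$ pairs of nodes. We reveal the matching gradually, and call a half-edge *free* until its partner is known. At any time, the free half-edges are conditionally matched uniformly.

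First explore from $S$, level by level, until $R=B_i(S)$ has at least $sQ^3$ nodes. This reveals exactly the edges at $B_{i-1}(S)$, and $|R|\le(d+1)sQ^3$. Let $J_0$ be the number of free half-edges at $R$. Abandon the exploration unless $R$ exists, all the pairs avoid $R$, and $J_0\ge sQ^3/(d+1)$.

Under the conclusions of Lemma 1, $R$ exists and $i\le\log_b(Q^3\Lambda)+1$. The condition on $J_0$ also holds then: at least $|B_{i-1}(S)|/2\ge|R|/(2d+2)$ nodes of $R$ have $b\ge2$ free half-edges each.

Let $W$ be the adjacency matrix of $\Gamma$, and $W_\circ$ that of $\Gamma-R$. For $z\notin R$, let $g(z)$ count the half-edges at $z$ that lead into $R$. Process the pairs in order. For a pair $(x,y)$, put
$$f_j=W_\circ^j(\mathbf 1_x-\mathbf 1_y).$$
In step $j=0,\dots,\ell$, reveal all edges at $\operatorname{supp}f_j$. This determines $f_{j+1}$ and $\langle f_j,g\rangle$. Call the step *wide* if at least $M$ half-edges at $\operatorname{supp}f_j$ are free when it starts. Call it *balanced* if $\langle f_j,g\rangle=0$. The whole exploration reveals $O(sQ^3+sb^\ell)=O(N/Q)$ edges.

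**Wide steps are rarely balanced.** Once $R$ is known, each revealed edge hits $R$ with conditional probability at most $J_0/N$. By a union bound over the positions of the hits, the probability of at least $J_0/2$ hits is at most $(O(1/Q))^{J_0/2}\le N^{-4s}$.

Condition on the history before a wide step at which $R$ still has $J\ge J_0/2$ free half-edges. Choose free half-edges $a_1,\dots,a_M$ at $\operatorname{supp}f_j$, and free half-edges $a_1^*,\dots,a_M^*$ outside $R\cup\operatorname{supp}f_j$.

There are $n_f=(1-o(1))dN$ free half-edges in total. Each chosen one hits $R$ with probability $p=J/(n_f-1)$. Any two both do so with probability
$$\frac{J(J-1)}{(n_f-1)(n_f-3)}\le p^2 .$$
We have $Mp=\Theta(Q)$ and $Mp^2=O(sQ^4/N)=O(1/Q)$. By Chebyshev's inequality and a union bound, with probability $1-O(1/Q)$ there are $\Omega(Q)$ indices $r$ for which exactly one of $a_r,a_r^*$ hits $R$.

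Now transpose $a_r$ and $a_r^*$ in the matching with probability $1/2$, independently for each $r$. This preserves the uniform law, and does not change whether any other half-edge outside $R$ hits $R$. Given the matching before the transpositions, $\langle f_j,g\rangle$ is a constant plus a combination, with non-zero coefficients, of one independent fair bit for each such index. A combination of $n$ fair bits with non-zero coefficients takes any given value with probability at most $n^{-1/2}$ (Erdős, 1945). So the step is balanced with conditional probability $O(Q^{-1/2})\le Q^{-1/3}$.

The probability of at least $\kappa s$ wide steps, all balanced, is therefore at most $N^{-4s}+Q^{-\kappa s/3}\le2N^{-4s}$. There are at most $N^{3s}$ choices of $S$ and the pairs. Summing over $s$, whp
$$\text{no exploration has at least $\kappa s$ wide steps, all balanced.}\tag{2}$$

**Unseparated pairs give balanced steps.** Assume (2) and the conclusions of Lemma 1. Put $t=i+\ell+1$, which obeys the stated bound. Suppose for a contradiction that $|U_t|\ge sQ^4$. Then there are at least $sQ^4/3$ disjoint pairs, each contained in a class of $P_t$.

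The set $R$ is a union of classes of $P_i$. By induction, $W_\circ^jg$ is constant on each class of $P_{i+1+j}$ outside $R$. So for any of our pairs that avoids $R$, every step is balanced:
$$\langle f_j,g\rangle=(W_\circ^jg)(x)-(W_\circ^jg)(y)=0 .$$
It remains to choose $s$ such pairs successively, each contributing at least $\kappa$ wide steps.

Suppose that fewer than $s$ pairs have been processed. Let $V_0$ be the set of ends of revealed edges, and let $V^*=B_\kappa(V_0)$. Then $|V^*|=O(N/Q)=O(sb^\ell)$.

**Few wide steps force small supports.** Suppose that a pair $(x,y)$, if processed next, has fewer than $\kappa$ wide steps. Put $T_0=\{x,y\}$ and $T_{j+1}=T_j\cup B_1(\operatorname{supp}f_j)$. Then $\operatorname{supp}f_j\subseteq T_j$ and $T_{j+1}\subseteq B_1(T_j)$. Let $w_j$ count this pair's wide steps before step $j$, and put $\tau_j=|T_j\setminus B_{w_j}(V_0)|$.

At a wide step, the inclusion $T_{j+1}\subseteq B_1(T_j)$ gives $\tau_{j+1}\le(d+1)\tau_j$. At any other step, each node of $T_{j+1}\setminus(T_j\cup V_0)$ is reached by a newly revealed edge, so $\tau_{j+1}\le\tau_j+M$. Hence
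$$\Big|\bigcup_{j\le\ell}\operatorname{supp}f_j\ \setminus V^*\Big|\le(d+1)^\kappa(2+\ell M)=O(b^\ell Q^{-1/2}).\tag{3}$$

**Some pair has large supports.** Say that $z$ is *shadowed from* $v$ if some walk of length at most $\ell$ from $v$ to $z$ meets $R$. The number of such $(v,z)$ is at most
$$\sum_{w\in R}\sum_{j=0}^\ell|B_j(w)|\,|B_{\ell-j}(w)|=O(sQ^3b^\ell\log N).$$
So only $O(sQ^{7/2}\log N)$ nodes $v$ have more than $b^\ell Q^{-1/2}$ nodes shadowed from them. Discard the pairs that contain such a node or a node of $R$, and keep $n=\lceil sQ^{1/2}\rceil$ of the rest.

Let $\Delta_j$ be the union of the supports of $W^r(\mathbf 1_x-\mathbf 1_y)$ over these $n$ pairs and all $r\le j$. We claim that $\Delta_{j+1}\supseteq\Delta_j^+$. Suppose that $w\notin\Delta_j$ has exactly one edge to $\Delta_j$, ending at $z$. One of the vectors defining $\Delta_j$ is non-zero at $z$, and applying $W$ to it gives the same non-zero value at $w$. This proves the claim. Since $nb^\ell=o(N)$, Lemma 1 yields
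$$|\Delta_\ell|\ge2nb^\ell/\Lambda .$$

For $j\le\ell$, the vector $W^j(\mathbf 1_x-\mathbf 1_y)$ agrees with $f_j$, extended by zero on $R$, at every node shadowed from neither $x$ nor $y$. If all $n$ pairs had fewer than $\kappa$ wide steps, then (3) would give
$$|\Delta_\ell|\le|V^*|+O(nb^\ell Q^{-1/2})=O(nb^\ell Q^{-1/2}).$$
This is impossible, because $\Lambda=o(Q^{1/2})$. So some pair has at least $\kappa$ wide steps, and we process it next. After $s$ such choices we contradict (2). ∎

### C.4 Reduction of Theorem 3 to Lemmas 4 and 5

We first show that $U_{t+1}^+\subseteq U_t$. Clearly $U_{t+1}\subseteq U_t$. Suppose that a singleton $w$ of $P_t$ is adjacent to some $u\in U_{t+1}$. Then $w$ is adjacent to every node in the class of $u$ in $P_{t+1}$. It thus has at least two edges to $U_{t+1}$, and $w\notin U_{t+1}^+$.

Apply Lemma 1(ii) to the sets $A_i=U_{t+j-i}$. It shows that
$$|U_t|<\delta N\ \text{ and }\ U_{t+j}\ne\emptyset\quad\Longrightarrow\quad b^j\le\Lambda|U_t|.\tag{4}$$

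Fix $0<\alpha<\min\{1/5,\varepsilon/6\}$. A partition with at least two classes has a class of size $s\le N/2$.

If $s>N^{1-5\alpha}$, then Lemma 4 and (4) show that the partition is discrete after
$$\log_b(N/s)+\log_bN+O(\log\log N)\le(1+5\alpha)\log_bN+O(\log\log N)$$
rounds.

Otherwise $sQ^4\le N/Q<\delta N$. Lemma 5 and (4) then show that it is discrete after
$$\log_b(NQ^2/s)+\log_b(sQ^4)+O(\log\log N)=(1+6\alpha)\log_bN+O(\log\log N)$$
rounds.

Both bounds are at most $\lfloor(1+\varepsilon)\log_bN\rfloor$ for large $N$. ∎
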